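# Spurious Critical Points of the Adjoint Sampling Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Adjoint Matching is a loss for stochastic optimal control whose only critical point is the optimal control. Adjoint Sampling makes it much cheaper by replacing simulated trajectories with Brownian bridges to the simulated endpoints. Whether the guarantee survives this replacement has been open. We prove that it does not, even with exact expectations, exact simulation and unrestricted controls. For every $N$, we construct a smooth Lipschitz terminal cost on $\mathbb R^2$ for which the loss has $N$ critical points that sample the wrong distribution. Each of them traps the damped iteration for all sufficiently small step sizes. In dimension $d$, there can be exponentially many critical points, and the total variation error can be exponentially close to one.

## 1 Introduction

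Stochastic optimal control (SOC) is a standard route to fine-tuning diffusion models and sampling from unnormalized densities. Domingo-Enrich (2024) sorted SOC losses by their expected gradients. Adjoint Matching (Domingo-Enrich et al., 2025) has a special place in that taxonomy. It does not descend any objective, and its justification is that the optimal control is its only critical point.

Adjoint Sampling (Havens et al., 2025) keeps only the endpoints of the simulated trajectories and redraws the intermediate states from Brownian bridges. One simulation and one energy evaluation then serve many gradient steps. The same device underlies later samplers (Liu et al., 2025; Blessing et al., 2026; Havens et al., 2026).

The resulting loss is often described as having the guarantees of Adjoint Matching (Havens et al., 2025; Thilges et al., 2026). Blessing et al. (2026, Sec. 5), however, list uniqueness of the fixed point and convergence of the iteration as open problems. We show that both fail in general:

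- The Adjoint Sampling loss can have arbitrarily many critical points for a smooth, everywhere positive target in the plane (Theorem 1(i)).
- These critical points trap the iteration, whether it is damped through a replay buffer or through the control (Theorem 1(ii)).
- In high dimension, a critical point can be almost singular with respect to the target (Corollary 2).

**Related work.** Havens et al. (2025, Thm. 3.2) show that a fixed point is optimal if it also equals its own reciprocal projection. Our examples show that this condition is not automatic. Blessing et al. (2026) embed Adjoint Sampling in a general fixed-point scheme and introduce damping of the control. Havens et al. (2026, Thm. D.1) recover it as an instance of Flow Sampling. Our theorem applies to these instances of their frameworks. Li et al. (2026, App. I.6) relate Adjoint Sampling to Newton's method. Domingo-Enrich and Han (2026) study Adjoint Matching without the bridge replacement.

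Score-based methods are known to be insensitive to the weights of isolated modes (Wenliang and Kanagawa, 2020). That effect gives approximate solutions for positive targets, whereas ours are exact. Our tilt variable comes from stochastic localization (Eldan, 2013). The operators $Q_s$ below and their decay appear in Klartag and Putterman (2023) and Chen et al. (2022).

## 2 The stochastic optimal control problem

We consider

$$\min_u\ \mathbb E\Big[\int_0^T\tfrac12|u(X_t,t)|^2dt+g(X_T)\Big],\qquad dX_t=u(X_t,t)\,dt+dB_t,\quad X_0=0.\tag{1}$$

A scalar noise schedule $\sigma(t)>0$ reduces to (1) by a time change, with $T=\int\sigma^2$.

Let $P_s$ be convolution with $\mathcal N(0,sI)$, and write

$$\nu=e^{-g},\qquad \nu_s=P_s\nu,\qquad F=-\nabla g.$$

The optimal control is $u^*(\cdot,t)=\nabla\log\nu_{T-t}$. Its terminal law is the *target* $\pi\propto\nu\,e^{-|y|^2/2T}$. We write $p^u$ for the terminal law of a control $u$.

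## 3 Loss functions and their iterations

**Adjoint Matching.** With $\bar u=\texttt{stopgrad}(u)$, the loss is

$$\tfrac12\int_0^T\mathbb E\,|u(X_t,t)-F(X_T)|^2dt,\tag{2}$$

where $X$ is the process controlled by $\bar u$.

**Adjoint Sampling.** This loss, also called Reciprocal Adjoint Matching, is (2) with $X_T\sim p^{\bar u}$ and $X_t$ drawn from the Brownian bridge from $0$ to $X_T$. If $X_T\sim\mu$, the regression is solved by

$$u_\mu(x,t)=\frac{\int F(y)\,e^{\zeta\cdot y-q|y|^2/2}\mu(dy)}{\int e^{\zeta\cdot y-q|y|^2/2}\mu(dy)},\qquad s=T-t,\quad\zeta=\frac xs,\quad q=\frac1s-\frac1T.\tag{3}$$

Let $\mathcal S(\mu)=p^{u_\mu}$. A critical point is a control at which the first variation vanishes. The critical points are therefore exactly the controls $u_\mu$ with $\mathcal S(\mu)=\mu$. One of them is $u_\pi=u^*$.

**Damping.** Start from a probability density $\mu^{(0)}$ and $u^{(0)}=u_{\mu^{(0)}}$, and choose steps $\eta_j\in(0,1]$. Damping through a replay buffer is

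$$\mu^{(j+1)}=(1-\eta_j)\mu^{(j)}+\eta_j\,p^{u^{(j)}},\qquad u^{(j+1)}=u_{\mu^{(j+1)}}.\tag{4}$$

Damping through the control is

$$u^{(j+1)}=(1-\eta_j)u^{(j)}+\eta_j\,u_{\mu'},\qquad\mu'=p^{u^{(j)}}.\tag{5}$$

## 4 Spurious critical points

**Theorem 1.** For every $N\ge1$ there are a smooth $g:\mathbb R^2\to\mathbb R$, bounded below and with bounded derivatives of all positive orders, and constants $c,c',T_0>0$, such that the following holds for every $T\ge T_0$.

(i) The map $\mathcal S$ has fixed points $\mu_1,\dots,\mu_N$ such that $\pi,\mu_1,\dots,\mu_N$ are at mutual total variation distance at least $c/\log T$.

(ii) Suppose that $\sup|\mu^{(0)}/\mu_n-1|\le c'/\log^2T$ for some $n$, and that all $\eta_j\le c'/\log T$. Then both (4) and (5) satisfy

$$\mathrm{TV}\big(p^{u^{(j)}},\mu_n\big)\le\frac{c}{4\log T}\qquad\text{for every }j.$$

In particular, neither iteration converges to $\pi$.

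Damping does not change fixed points, so (i) already rules out global convergence for every choice of steps.

**Corollary 2.** Fix $N$ and a scalar noise schedule. There is $c''>0$ such that, for every $d\ge2$, some smooth Lipschitz cost on $\mathbb R^d$ has at least $(N+1)^{\lfloor d/2\rfloor}$ critical points, one of which has $\mathrm{TV}(p^u,\pi)\ge1-e^{-c''d}$.

*Proof.* Rescaling space converts the horizon $T_0$ into any other. Sum copies of $g$ over disjoint pairs of coordinates. For a product measure, (3) acts separately on each pair, so products of fixed points are fixed points. A leftover coordinate is uncontrolled. Finally, the Hellinger affinity is multiplicative and is at least $1-\mathrm{TV}$. ∎

### 4.1 A reduced problem for large noise

**Assumption 1.** The function $\nu$ is a smooth positive probability density on $\mathbb R^2$ with finite Poincaré constant. For some $L\ge1$, we have $|F|\le L$ and $F(y)+Ly/|y|\to0$ as $|y|\to\infty$.

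Let $\lambda=\lambda_0L$, where $\lambda_0$ is a small absolute constant fixed in Appendix B. Let $\mathcal X=L^1(e^{\lambda|y|}dy)$, and let $\mathcal X_0$ be its subspace of functions with zero integral. Write $\bar y=\int y\nu$ and

$$\mathcal Bb=b\cdot(y-\bar y)\,\nu,\qquad\mathcal B^*\varphi=\int(y-\bar y)\varphi\,\nu.$$

Here is the mechanism, informally. Take $\mu=\pi+\epsilon\delta$ with $\epsilon\approx1/\log T$. While the remaining time $s$ is large, the tilt $\zeta=x/s$ is almost deterministic. On a logarithmic time scale it follows

$$\dot\zeta=V_\delta(\zeta):=\frac{\int(F+\zeta)e^{\zeta\cdot y}\,\delta}{\int e^{\zeta\cdot y}\,\nu},\qquad\zeta(0)=0.\tag{6}$$

Set $Z(\delta)=\zeta(1)$. To leading order, the output is $\nu$ tilted by $e^{Z(\delta)\cdot y}$. If the trajectory closes up, this feedback vanishes although $\delta\ne0$.

The final stage of the diffusion acts linearly on $\delta$, through the operator $\mathcal K$ with adjoint

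$$\mathcal K^*\varphi(y)=\int_0^\infty\Big\{P_s\big[(F(y)-\nabla\log\nu_s)\cdot\nabla Q_s\varphi\big](y)-\frac{1_{s>1}}s\,F(y)\cdot\mathcal B^*\varphi\Big\}ds,\tag{7}$$

where $Q_s\varphi=P_s(\nu\varphi)/\nu_s$. Lemma 7 shows that $\mathcal K:\mathcal X\to\mathcal X_0$ is well defined and compact.

We call $(\delta_*,b_*)\in\mathcal X_0\times\mathbb R^2$ a **stable equilibrium** if:

- **(E1)** $(I-\mathcal K)\delta_*=\mathcal Bb_*$ and $Z(\delta_*)=0$, and the trajectory (6) stays in $|\zeta|<\lambda/8$.
- **(E2)** The matrix $\mathcal M=-DZ(\delta_*)\mathcal B$ has positive definite symmetric part.
- **(E3)** For $\operatorname{Re}z\ge0$, the system $(z+I-\mathcal K)\delta=\mathcal Bb$, $DZ(\delta_*)\delta=0$ has no nonzero solution in the complexification of $\mathcal X_0\times\mathbb R^2$.

**Proposition 3.** Under Assumption 1, let $(\delta_*,b_*)$ be a stable equilibrium, and define $\epsilon$ by $L^2T=\epsilon^{-1}e^{1/\epsilon}$. For large $T$, the map $\mathcal S$ has a fixed point $\mu_*=\pi+\epsilon(\delta_*+o(1))$, with the error measured in $\mathcal X$.

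Moreover, for every $\varrho>0$ there is $c'>0$ such that the following holds for large $T$. If $\sup|\mu^{(0)}/\mu_*-1|\le c'\epsilon^2$ and all $\eta_j\le c'\epsilon$, then (4) and (5) satisfy $\|p^{u^{(j)}}-\mu_*\|_{\mathcal X}\le\varrho\epsilon$ for every $j$.

### 4.2 The target

Let $\Omega\subset\mathbb R^2$ be a smooth, bounded, simply connected domain of area one, symmetric about the vertical axis. Assume that it coincides with the lower half-plane near $0$, and that its centroid has height $y_\Omega>0$. A thick letter U, with the origin at the inside bottom, is an example.

For a small $\gamma>0$, let $e=(\gamma,0)$ and $a_\pm=\pm e/2$. Remove the open segment between $a_-$ and $a_+$ from $\partial\Omega$. The remaining arc $\Gamma$ runs counterclockwise from $a_-$ to $a_+$. Define

$$\nu=\rho*k,\qquad\rho=w(\delta_{a_-}+\delta_{a_+})+\kappa\cdot\text{arclength}|_\Gamma,\qquad k(y)\propto e^{-\sqrt{1+L^2|y|^2}}.\tag{8}$$

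Here $\int k=1$, $\ell=\log L^2$, $\kappa=\ell^5/L^2$ and $2w=1-\kappa|\Gamma|$. Thus $\nu$ has two nearby modes joined by a long, light ridge. An imbalance between the modes drives a current along the ridge, and this current makes (6) rotate.

**Proposition 4.** Fix $N$. If $\gamma$ is small enough and then $L$ is large enough, the density (8) satisfies Assumption 1 and has $N$ distinct nonzero stable equilibria.

Theorem 1 follows from Propositions 3 and 4 with $g=-\log\nu$, since $\epsilon\log T\to1$. The derivatives of $g$ are bounded because $|\nabla^jk|\le C_jk$. Appendix B proves Proposition 3, and Appendices C and D prove Proposition 4.

## 5 Conclusion

Replacing trajectories by bridges changes the critical points of Adjoint Matching. A global guarantee for Adjoint Sampling must therefore restrict the target, the noise level or the initialization, or modify the algorithm.

Our construction is asymptotic. The noise is very large relative to the scale of the target, and the planar error is of order $1/\log T$. We prove that the iterates stay near a spurious fixed point, and do not prove that they converge to it. The behavior from the initialization $u=0$, in dimension one, and for log-concave targets is not settled here.

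## A Preliminaries

**(P1) Interior estimates** (Lieberman, 1996). Suppose that $\partial_s\Phi=\frac12\Delta\Phi+u\cdot\nabla\Phi$ on $B(x,r)\times[s-r^2,s]$, with $r\le1$ and $u$ bounded. Then $|\nabla\Phi(x,s)|\le Cr^{-1}\sup|\Phi|$, and $\nabla\Phi$ satisfies an interior Hölder estimate. Bounds on the space derivatives of $u$ give interior bounds on the higher space derivatives of $\Phi$.

**(P2) Transition densities** (Aronson, 1968). For $|u|\le1$, the transition densities over a fixed positive time obey uniform Gaussian bounds and are uniformly Hölder continuous. By chaining, over a time $\tau\ge1$ they are at least $\exp(-C(\tau+|x-y|^2/\tau))$, with $C$ absolute.

**(P3) Poincaré constants.** The constant $C_P$ is subadditive under convolution and finite for log-concave densities (Bobkov, 1999). If $\rho$ is supported in a ball of radius $R$, then $C_P(P_1\rho)$ is bounded in terms of $R$ alone (Bardet et al., 2018).

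**(P4) Heat flow.** Write $\langle f,f'\rangle_s=\int ff'\nu_s$, a bilinear pairing, and $\|\cdot\|_s$ for the $L^2(\nu_s)$ norm. Differentiation gives

$$\tfrac d{ds}\langle Q_sf,Q_sf'\rangle_s=-\langle\nabla Q_sf,\nabla Q_sf'\rangle_s.$$

Since $C_P(\nu_s)\le C_P(\nu)+s$, every mean-zero $f$ satisfies $\|Q_sf\|_s^2\le\frac{C_P(\nu)}{C_P(\nu)+s}\|f\|_0^2$. For a vector field $\Xi$,

$$\|\nabla\cdot P_s(\nu\Xi)/\nu_s\|_s\le\|\Xi\|_0/\sqrt s.$$

Indeed, the function on the left is the conditional expectation of $-\Xi(Y)\cdot\xi/\sqrt s$ given $Y+\sqrt s\,\xi$, where $Y\sim\nu$ and $\xi$ is an independent standard Gaussian.

## B Proof of Proposition 3: the large-noise limit

Rescaling space changes $\mathcal K$ only by an operator with range in $\operatorname{ran}\mathcal B$, and so preserves stable equilibria. We may therefore take $L=1$ and $\lambda=\lambda_0$.

Put $A=\sqrt{\lambda/2}$. We use $\lambda^2\ll\lambda A\ll A^2$ repeatedly. Only absolute constants enter these comparisons, and they determine $\lambda_0$. Other constants may depend on $\nu$ and the equilibrium, but not on $\epsilon$.

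We index controls by the remaining time $s$ and write $Y_s=X_{T-s}$, so that $Y_0$ is the output. We write $\hat x=x/|x|$.

Fix a ball $\mathcal D\subset\mathcal X$ around $\delta_*$ on which the trajectories (6) stay in $|\zeta|\le\lambda/8$. Let

$$\underline\mu(y)=c_0\exp\big(-C_0(|y|+\epsilon|y|^2)\big).$$

The constants are chosen in Lemma 7, with $C_0\ge1$ absolute and $2\underline\mu\le\pi$.

An *admissible control* is a finite convex combination $u=\sum w_iu_{\mu_i}$, where $\mu_i=\pi+\epsilon\delta_i\ge\underline\mu$ and $\delta_i\in\mathcal D$. The $\mu_i$ need not be normalized. We associate with it $\delta=\sum w_i\delta_i$. All estimates are uniform over admissible controls, for small $\epsilon$.

### B.1 The drift

**Lemma 5.** Let $u$ be admissible, or let $u=u^*$ and $\delta=0$. Write $u(x,s)=-\zeta+\beta(\zeta,s)$, where $\zeta=x/s$.

1. For $|\zeta|\le\lambda/2$ and $s\ge1$, we have $\beta=\epsilon V_\delta+O(\epsilon^2+1/s)$, with all $\zeta$-derivatives. For $u=u_{\pi+\epsilon\delta}$, the $\delta$-derivative of the remainder is $O(\epsilon^2+\epsilon/s)$.
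2. For $|\zeta|\le A$ and $s\ge1$, we have $\beta\cdot\zeta\le C(\sqrt\epsilon+1/s)$.
3. There is $s_*$ such that $u\cdot\hat x\le\lambda$ for $s\ge s_*$.
4. For $s\le1/\epsilon$, we have $|u+\hat x|\le C_1\sqrt{(1+s)(1/|x|+\epsilon)}+o(1)$ uniformly as $|x|\to\infty$, with $C_1$ absolute.

Only part 4 uses $\underline\mu$.

*Proof.* By convexity, take $u=u_\mu$. We have $\|\pi-\nu\|_{\mathcal X}\le C/T$ and $\|\mu-\nu\|_{\mathcal X}\le C\epsilon$. For $s\ge1$, the denominator in (3) is bounded below, since $\mu$ gives mass at least $c$ to every half of the unit disc.

*Part 1.* Expand (3), using $\int(F+\zeta)e^{\zeta\cdot y}\nu=0$ and $q\le1/s$.

*Part 2.* Choose $R$ with $|F+\hat y|\le\lambda/2$ outside $B(0,R)$. There, $\zeta\cdot y\ge\lambda|y|$ implies $(F+\zeta)\cdot\zeta\le0$. Hence $(F+\zeta)\cdot\zeta\,e^{\zeta\cdot y}\le Ce^{\lambda|y|}$ everywhere, and $(\mu-\nu)_+$ contributes at most $C\epsilon$ to $\beta\cdot\zeta$. Since $(\mu-\nu)_-\le\nu$, Cauchy–Schwarz bounds its contribution by $C\sqrt\epsilon$. The density $\nu$ contributes $O(q)$.

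*Part 3.* If $y\cdot\hat\zeta>R$, then $F\cdot\hat\zeta\le\lambda/2$. The other points have total weight at most $Ce^{-|\zeta|}$ in the average (3), by comparison with the unit ball around $(R+2)\hat\zeta$. This settles large $|\zeta|$.

For bounded $\zeta$, take $a>0$ so small that the bounded set $G=\{\nu>a\}$ contains $B(0,R)$. Integration by parts gives

$$\int_GF\cdot\hat\zeta\,e^{\zeta\cdot y}\nu=-|\zeta|\int(\nu-a)_+e^{\zeta\cdot y}\le0.$$

Outside $G$ we have $(F\cdot\hat\zeta-\lambda/2)e^{\zeta\cdot y}\le1$. Thus $u\cdot\hat\zeta-\lambda/2\le C\nu(G^c)+C_a(\epsilon+1/s)$. Choose $a$, and then $s_*$.

*Part 4.* The weight in (3) is proportional to $\mu(y)e^{-q|y-x'|^2/2}$, where $x'=x/(1-s/T)$ and $q\ge1/(2s)$. Its integral is at least $c\min(1,s)e^{-2C_0(|x'|+\epsilon|x'|^2)}$. Put $r^2=12C_0(1+s)(1/|x|+\epsilon)$. For $|x|\ge1$, the set $|y-x'|\ge r|x'|$ then has relative weight at most $Ce^{-|x|}$. If $r\le1/2$, use $F+\hat y\to0$. Otherwise the claim is trivial. ∎

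### B.2 Exponential moments

In the time variable $\theta=1/s$, the tilt $\zeta=Y_s/s$ solves

$$d\zeta=\beta\,d\theta/\theta+dW_\theta,\tag{9}$$

where $W$ is a Brownian motion. This gives a confinement bound.

**(C)** Let $a\in[A/8,A]$ and $s_*\le s\le s'\le s/\epsilon$. If $|\zeta|\le a/2$ at remaining time $s'$, then $|\zeta|$ reaches $a$ by remaining time $s$ with probability at most $e^{-a^2s/32}$.

Indeed, by Lemma 5(2), the total drift of $|\zeta|^2$ before the hit is at most $C\sqrt\epsilon\log(1/\epsilon)+C/s_*$. This is at most $a^2/4$ after enlarging $s_*$. The martingale part must then reach $a^2/2$, and its quadratic variation is at most $4a^2/s$.

**Lemma 6.** Let $M(x,s)=\mathbb E[e^{\lambda|Y_0|}\mid Y_s=x]$.

1. For $s'\le s$ and $a\in\{\lambda,2\lambda\}$, we have $\mathbb E[e^{a|Y_{s'}|}\mid Y_s=x]\le Ce^{a|x|+8\lambda^2(s-s')}$.
2. If $s\le1/\epsilon$ and $|x|\le As/4$, then $M(x,s)\le C$.
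3. There is an absolute $A_1$ such that, for $s\le1/\epsilon$ and $0\le\tau\le s/A_1$,
$$M(x,s)\le Ce^{\lambda|x|+8\lambda^2s-\lambda\tau/4}+Ce^{2\lambda A_1\tau}.$$

*Proof.* For part 1, apply Itô's formula to $\psi=\exp\sqrt{1+a^2|x|^2}$. By Lemma 5(3), $\frac12\Delta\psi+u\cdot\nabla\psi$ is at most $8\lambda^2\psi$ for $s\ge s_*$. It is at most $C\psi$ otherwise.

For part 2, we may assume $s>s_*$. Let $\tau$ be the remaining time when $|\zeta|$ first reaches $A$, or $s_*$ if this has not happened by then. Part 1 gives $M\le C\,\mathbb Ee^{(\lambda A+8\lambda^2)\tau}$, which is bounded by (C).

For part 3, Lemma 5(4) gives an absolute $A_1$ and a constant $R$ such that $u\cdot\hat x\le-1/2$ when $|x|\ge A_1\tau+R$ and the remaining time $s'$ is at most $\tau$. Then $e^{\lambda|Y_{s'}|-\lambda s'/4}$ is a supermartingale until $Y$ leaves this region. Using part 1 after the exit,

$$M(x,\tau)\le e^{\lambda|x|-\lambda\tau/4}+Ce^{2\lambda A_1\tau}.$$

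Apply part 1 once more between $s$ and $\tau$. ∎

### B.3 The early stage

Let $\bar\zeta$ solve (9) without noise on $[1/T,\epsilon]$, starting from $0$. In the variable $t=\epsilon\log(T\theta)\in[0,1]$, Lemma 5(1) gives

$$d\bar\zeta/dt=V_\delta(\bar\zeta)+O(\epsilon+e^{-(1-t)/\epsilon}).$$

Hence $\bar\zeta_\epsilon=Z(\delta)+O(\epsilon)$. For $u^*$, the corresponding value is $\bar\zeta^*_\epsilon=O(\epsilon)$. Define

$$Z_\epsilon(u)=\bar\zeta_\epsilon-\bar\zeta^*_\epsilon+\epsilon\log(1/\epsilon)\int F\delta=Z(\delta)+o(1).\tag{10}$$

Suppose that $u^+$ results from a step of type (4) or (5), of size $\eta\le\epsilon$, toward $\pi+\epsilon\delta'$ with $\delta'\in\mathcal D$. By Lemma 5(1), $\beta$ changes by $\eta\big(\epsilon V_{\delta'-\delta}+O(\epsilon^2+\epsilon/s)\big)$. The variational equation of the ODE gives

$$Z_\epsilon(u^+)-Z_\epsilon(u)=\eta\big(DZ(\delta)(\delta'-\delta)+o(1)\big).\tag{11}$$

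We now restore the noise. On $|\zeta|\le\lambda/2$, the drift in (9) has Lipschitz constant $C(\epsilon/\theta+1)$, whose integral over $[1/T,\epsilon]$ is bounded. By Gronwall's inequality, $|\zeta_\theta-\bar\zeta_\theta|\le C\sup_{\theta'\le\theta}|W_{\theta'}|$ until $\zeta$ leaves this ball. For $s\ge1/\epsilon$, it therefore leaves by remaining time $s$ with probability at most $Ce^{-cs}$.

Drive the processes controlled by $u$ and $u^*$ with the same noise. Let $\mathcal E$ be the event that neither tilt leaves the ball by remaining time $1/\epsilon$. Since $\int_0^\epsilon(\epsilon/\theta+1)\sqrt\theta\,d\theta=O(\epsilon^{3/2})$, both tilts satisfy, on $\mathcal E$,

$$\zeta_\epsilon=\bar\zeta_\epsilon+W_\epsilon+O_{L^2}(\epsilon^{3/2}).\tag{12}$$

For $b$ in a fixed bounded set, define a modified process $\tilde Y$ as follows. Run the control $u$, add $\epsilon b-Z_\epsilon(u)$ to the tilt at remaining time $1/\epsilon$, and continue with $u$. Let $\tilde{\mathcal S}(u,b)$ be its output law. Then

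$$\tilde{\mathcal S}(u,b)=p^u\qquad\text{if }\epsilon b=Z_\epsilon(u).\tag{13}$$

The event $\mathcal E^c$ is negligible even with exponential weights:

$$\mathbb E\big[M(\tilde Y_{1/\epsilon},1/\epsilon)+M(Y^*_{1/\epsilon},1/\epsilon);\ \mathcal E^c\big]\le Ce^{-c/\epsilon}.\tag{14}$$

To see this, let $\tau$ be the remaining time when the unmodified tilt first reaches $A/8$. Use the exit bound up to remaining time $\min(s/\epsilon,T)$, and (C) afterwards. This gives $\mathbb P(\tau\ge s)\le Ce^{-A^2s/2048}$ for $s\ge1/\epsilon$.

The added tilt is at most $\lambda/2$. By Lemma 6(1), the event $\tau\ge1/\epsilon$ contributes at most

$$C\,\mathbb E[e^{(\lambda A+9\lambda^2)\tau};\tau\ge1/\epsilon]\le Ce^{-c/\epsilon}.$$

On its complement, $M\le C$ by Lemma 6(2). The same argument applies to $Y^*$.

### B.4 The final stage

**Lemma 7.** Formula (7) defines a compact operator $\mathcal K:\mathcal X\to\mathcal X_0$. For suitable $c_0,C_0$, we have $\tilde{\mathcal S}(u,b)\ge2\underline\mu$ and

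$$\tilde{\mathcal S}(u,b)=\pi+\epsilon\big(\mathcal K\delta+\mathcal Bb+o(1)\big)\quad\text{in }\mathcal X.\tag{15}$$

*Proof.* **Lower bound.** By (C), after enlarging $s_*$, we have $\mathbb P(|\tilde Y_\tau|\le\tau)\ge1/2$ for $\tau\in[s_*,1/\epsilon]$. Apply (P2) with $\tau=\min(\max(|y|,s_*),1/\epsilon)$. This gives the bound with an absolute $C_0$. Decrease $c_0$ so that also $2\underline\mu\le\pi$. This step does not use Lemma 5(4).

**An exact formula.** Take $\varphi\in C_c^\infty$ with $|\varphi|\le e^{\lambda|y|}$. Such functions determine the norm of $\mathcal X$. Let $\Phi(x,s)=\mathbb E[\varphi(Y_0)\mid Y_s=x]$ under $u$.

Let $U\sim\mathcal N((1-s/T)y,\ s(1-s/T)I)$ be the bridge variable, with density $n_{y,s}$. The density of $Y^*_s$ is $p^*_s=\int n_{y,s}\,\pi(dy)$. By (3), $\int n_{y,s}\,(F(y)-u_{\mu_i})\,\mu_i(dy)=0$, and so

$$p^*_s\,(u_{\mu_i}-u^*)=\epsilon\int n_{y,s}\,(F(y)-u_{\mu_i})\,\delta_i(y)\,dy.$$

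Itô's formula for $\Phi$ along $Y^*$ now gives

$$\int\varphi\,(\tilde{\mathcal S}-\pi)=\mathbb E\big[\Phi(\tilde Y_{1/\epsilon},\tfrac1\epsilon)-\Phi(Y^*_{1/\epsilon},\tfrac1\epsilon)\big]+\epsilon\sum_iw_i\int\delta_i(y)\int_0^{1/\epsilon}I_i(y,s)\,ds\,dy,\tag{16}$$

where $I_i(y,s)=\mathbb E[(F(y)-u_{\mu_i}(U,s))\cdot\nabla\Phi(U,s)]$.

**The first term.** By Lemma 6(2), $\Psi(\zeta,\theta)=\Phi(\zeta/\theta,1/\theta)$ is bounded for $|\zeta|\le\lambda/2$ and $\theta\in[\epsilon,1]$. It solves the backward equation of (9), whose drift is bounded there with all space derivatives. By (P1) and the equation, $\nabla\Psi$ is bounded and Lipschitz for $|\zeta|\le\lambda/4$ and $\theta\in[\epsilon,1/2]$. With $p=\nabla\Psi(0,\epsilon)$, this says

$$|s\nabla\Phi(x,s)-p|\le C(1+|x|)/s\qquad(2\le s\le1/\epsilon,\ |x|\le\lambda s/4).\tag{17}$$

By (10) and (12), on $\mathcal E$ the two tilts at remaining time $1/\epsilon$ are $O_{L^2}(\sqrt\epsilon)$. Their difference is $\epsilon\big(b-\log(1/\epsilon)\int F\delta\big)+O_{L^2}(\epsilon^{3/2})$. With (14), the first term of (16) is therefore

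$$\epsilon\,p\cdot\Big(b-\log(1/\epsilon)\int F\delta\Big)+o(\epsilon).\tag{18}$$

**Domination.** We claim that

$$\Big|I_i(y,s)-\frac{1_{s>1}}sF(y)\cdot p\Big|\le C(1+s^{-1/2})e^{\lambda|y|-cs}+\frac{C(1+|y|)^2}{(1+s)^{3/2}}.\tag{19}$$

Throughout, (P1) turns bounds on $M$ into bounds on $\nabla\Phi$, at the cost of a factor $C(1+s^{-1/2})$. For $s\le2$, use Lemma 6(1). For $s\ge2$, there are three ranges.

- *Range $s\le32|y|/A$.* Use Lemma 6(3) with $\tau=\min(s,|y|)/(4A_1)$, and $\mathbb Ee^{\lambda|U|}\le Ce^{\lambda|y|+\lambda^2s}$. Since $\tau\ge As/(128A_1)$ and $\lambda A\gg\lambda^2$, the first term of (19) bounds $I_i$. The second bounds the subtracted term.
- *Range $32|y|/A\le s\le8|y|/\lambda$.* The event $|U|>As/8$ contributes at most $Ce^{-cs}$, by Lemma 6(1) and $A^2\gg\lambda A$. On its complement, $|\nabla\Phi|\le C$ by Lemma 6(2). So the left side of (19) is bounded, which suffices in this range.
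- *Range $s\ge8|y|/\lambda$.* By the same estimates, $|U|>\lambda s/4$ contributes at most $Ce^{-cs}$. On the complement, use (17) and $|u_{\mu_i}|\le C(1+|U|)/s$. The error is at most $C(|y|+\sqrt s)/s^2$.

**The limit.** Take any sequence of $\epsilon\to0$, controls, indices $i$ and test functions $\varphi_n$. Pass to a subsequence with $\varphi_n\to\varphi$ weakly-$*$ in $\mathcal X^*$.

The controls converge pointwise and boundedly to $u^*$. By Girsanov's theorem, the output laws from a fixed $(x,s)$ converge in total variation. With Lemma 6(1) for $a=2\lambda$, this gives $\Phi_n\to Q_s\varphi$. By (P1), the gradients converge too. By (17),

$$p_n\to\lim_{s\to\infty}s\nabla Q_s\varphi(0)=\mathcal B^*\varphi.$$

Let $J_n(y)$ be the integral over $s\in(0,1/\epsilon)$ of the expression inside the absolute value in (19). By dominated convergence, $J_n\to\mathcal K^*\varphi$ locally uniformly.

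Also $e^{-\lambda|y|}J_n(y)\to0$ as $n,|y|\to\infty$. For this, use (19) on $s\ge s_0$ with $s_0$ large. On $s\le s_0$, use Lemma 5(4), which makes $F(y)-u_{\mu_i}(U,s)$ small. Hence $J_n\to\mathcal K^*\varphi$ in the norm of $\mathcal X^*$.

Every element of the unit ball of $\mathcal X^*$ is a weak-$*$ limit of our test functions. A diagonal argument therefore shows that $\mathcal K^*$ is weak-$*$-to-norm continuous on that ball. It is thus the adjoint of a compact operator, whose range lies in $\mathcal X_0$ because $\mathcal K^*1=0$.

Finally, the logarithm in (18) cancels against $\int_1^{1/\epsilon}ds/s$ in (16). Since the sequence was arbitrary, (15) holds uniformly. ∎

### B.5 Existence of the fixed point

Put $R_\epsilon\delta=\max(\delta,(\underline\mu-\pi)/\epsilon)$. This map is 1-Lipschitz on $\mathcal X$, and $R_\epsilon\delta\to\delta$ for each $\delta$. Write $u[\delta]=u_{\pi+\epsilon R_\epsilon\delta}$. On a small closed ball around $(\delta_*,b_*)$ in $\mathcal X_0\times\mathbb R^2$, define

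$$\mathcal F_\epsilon(\delta,b)=\Big(\delta-\frac{\tilde{\mathcal S}(u[\delta],b)-\pi}\epsilon,\ Z_\epsilon(u[\delta])-\epsilon b\Big),\qquad\mathcal F_0(\delta,b)=\big(\delta-\mathcal K\delta-\mathcal Bb,\ Z(\delta)\big).$$

Both maps are compact perturbations of the identity. For $\mathcal F_\epsilon$, continuity follows from Girsanov's theorem and continuity of translations in $L^1$, and compactness from (P2).

By (E3) with $z=0$, the derivative $D\mathcal F_0(\delta_*,b_*)$ is invertible. Shrink the ball so that $(\delta_*,b_*)$ is the only zero of $\mathcal F_0$ in it. Its Leray–Schauder degree is $\pm1$.

Consider zeros $(\delta,b)$ of $t\mathcal F_\epsilon+(1-t)\mathcal F_0$, with $t\in[0,1]$ and $\epsilon\to0$. By (15),

$$\delta=\mathcal K\big(tR_\epsilon\delta+(1-t)\delta\big)+\mathcal Bb+o(1).$$

Any such sequence is precompact, and by (10) its limit points are zeros of $\mathcal F_0$. It therefore converges to $(\delta_*,b_*)$. For small $\epsilon$, the homotopy has no zeros on the boundary, so $\mathcal F_\epsilon$ has a zero.

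At this zero, $\mu_*:=\pi+\epsilon\delta=\tilde{\mathcal S}\ge2\underline\mu$, so $R_\epsilon\delta=\delta$. By (13), $\mathcal S(\mu_*)=\mu_*$.

### B.6 Trapping

Let $D=DZ(\delta_*)$. The operator $\Pi=I+\mathcal B\mathcal M^{-1}D$ projects $\mathcal X_0$ onto $\ker D$ along $\operatorname{ran}\mathcal B$. On $\ker D$, the operator $\mathcal A=\Pi(I-\mathcal K)$ is a compact perturbation of the identity. By (E3), its spectrum lies in the open right half-plane.

For a small $\eta_0$, the spectral radius of $I-\eta_0\mathcal A$ is then below one. Choose an equivalent norm $\|\cdot\|'$ in which it is a contraction. By convexity, $\|I-\eta\mathcal A\|'\le1-c\eta$ for $\eta\le\eta_0$.

For the current admissible control, put $x=\delta-\delta_*$ and $b=Z_\epsilon(u)/\epsilon$. Choose $r_0$ small, then $r$ small, then $\epsilon$ small. We show that a step preserves the conditions

$$\|x\|\le r_0,\qquad\|\Pi x\|'\le r,\qquad|b-b_*|\le\sqrt r.\tag{20}$$

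By (10), they imply $Z(\delta)=o(1)$, so $|Dx|\le C\|x\|^2+o(1)$. It follows that $\|x\|\le Cr$ and $\|x-\Pi x\|\le Cr^2$. By (13) and (15), the output is $\pi+\epsilon\delta'\ge\underline\mu$, with

$$\delta'-\delta=-(I-\mathcal K)x+\mathcal B(b-b_*)+o(1).$$

In particular, $\|\delta'-\delta_*\|\le C\sqrt r$. The next control is therefore admissible, and $x^+=x+\eta(\delta'-\delta)$ has norm at most $r_0$. Using (11),

$$\Pi x^+=(I-\eta\mathcal A)\Pi x+\eta\,O(r^2),\qquad b^+-b_*=\Big(I-\frac\eta\epsilon\mathcal M\Big)(b-b_*)+\frac\eta\epsilon\,O(r).$$

By (E2), the other two conditions in (20) persist when $\eta\le c'\epsilon$.

The hypothesis on $\mu^{(0)}$ gives $\mu^{(0)}\ge\underline\mu$. It changes $\delta$ by $O(c'\epsilon)$ and $b$ by $O(c')$ from their values at $\mu_*$. So (20) holds initially when $c'$ is small. Taking $C\sqrt r<\varrho/2$ finishes the proof. ∎

## C The linear equation

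Here $\nu$ satisfies Assumption 1 with general $L$. Let $H$ be the space of complex mean-zero functions in $H^1(\nu)$, with norm $\|\nabla h\|_0$. Then $\nu H$ is dense in the complexification of $\mathcal X_0$. Define

$$\omega(h)=\int\nabla h\,\nu,\qquad D_sh=-\frac{\nabla\cdot P_s(\nu\nabla h)}{\nu_s},\qquad[h]^2=\int_0^1\|D_sh\|_s^2\,ds.$$

Since $\|D_sh\|_s$ is nonincreasing, $\|D_1h\|_1\le[h]$. Integration by parts gives

$$V_{\nu h}(\zeta)=-\frac{\int e^{\zeta\cdot y}\nabla h\,\nu}{\int e^{\zeta\cdot y}\nu},\qquad\text{and in particular}\quad V_{\mathcal Bb}=-b.\tag{21}$$

**Lemma 8.**

1. For $\tau\le1$ and $\chi\in H^1(\nu)$,
$$\Big|\int\nabla h\cdot\nabla\chi\,\nu\Big|\le C[h]\Big(\int_0^\tau\big(\tau^{-2}\|P_s\chi\|_s^2+\|\Delta P_s\chi\|_s^2\big)ds\Big)^{1/2}.\tag{22}$$
Consequently, with $C$ absolute, the left side is at most
$$C[h]\min\big(\|\chi\|_{C^2},\ L\|\chi\|_0+\|\nabla\chi\|_0\big).\tag{23}$$
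2. For fixed $\nu$, the norm $[h]$ is equivalent to $\|\nabla h\|_0$.
3. For mean-zero $f\in L^2(\nu_1)$, put $f_s=P_{s-1}(\nu_1f)/\nu_s$ and $m_f=\int yf\nu_1$. For two such functions and $s\ge1$,
$$\big|\langle f_s,f'_s\rangle_s-m_f\cdot m_{f'}/s\big|\le Cs^{-3/2}\|f\|_1\|f'\|_1,$$
where $C$ depends only on an upper bound for $C_P(\nu_1)$.

*Proof.* *Part 1.* Let $G(s)=\langle D_sh,P_s\chi\rangle_s$. Then $G(0)=\int\nabla h\cdot\nabla\chi\,\nu$ and $G'(s)=\langle D_sh,\Delta P_s\chi\rangle_s$. Apply Cauchy–Schwarz to

$$G(0)=\int_0^\tau\big(G/\tau-(1-s/\tau)G'\big)ds.$$

The first bound in (23) is the case $\tau=1$. For the second, take $\tau=L^{-2}$. Since $|F|\le L$, the densities $\nu_s$ with $s\le2\tau$ are comparable up to absolute constants. Now use $\|P_s\chi\|_s\le\|\chi\|_{2s}$ and, with $f=\nabla\chi$, the identity

$$\int_0^\tau\|\nabla P_sf\|_{\tau-s}^2\,ds=\|f\|_\tau^2-\|P_\tau f\|_0^2.$$

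*Part 2.* One inequality is (23) with $\chi=\bar h$, together with the Poincaré inequality. The other follows from (P4) and

$$-D_sh=\nabla\cdot Q_s\nabla h+Q_s\nabla h\cdot\nabla\log\nu_s.$$

*Part 3.* By the Poincaré inequality, $\nu_1f=-\nabla\cdot(\nu_1\Xi)$ for some $\Xi$ with $\|\Xi\|_1\le C\|f\|_1$. Its mean is $m_f$. For $s\ge2$, apply the decay bound of (P4) to $\Xi-m_f$ from time $1$ to $s/2$, and the divergence bound from $s/2$ to $s$. This gives

$$\|f_s+m_f\cdot\nabla\log\nu_s\|_s\le C\|f\|_1/s,$$

which is also clear for $1\le s\le2$. By the Cramér–Rao inequality and (P4), the Fisher information matrix of $\nu_s$ lies between $(\operatorname{Cov}\nu+sI)^{-1}$ and $I/s$. Expanding the pairing proves the claim. ∎

**Lemma 9.** Let $\operatorname{Re}z\ge0$. For each $\omega\in\mathbb C^2$, the equation $(z+I-\mathcal K)\delta=\mathcal Bb$ has exactly one solution $(\nu h,b)$ with $h\in H$ and $\omega(h)=\omega$. It has no other solutions. Moreover, $[h]^2\le C(1+\log L)|\omega|^2$, and every bounded mean-zero $\varphi$ satisfies

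$$z\int h\varphi\,\nu+\int_0^1\langle D_sh,Q_s\varphi\rangle_s\,ds=b\cdot\mathcal B^*\varphi+O\big([h]\,\|Q_1\varphi\|_1\big).\tag{24}$$

The constants depend only on an upper bound for $C_P(\nu_1)$.

*Proof.* We have

$$P_s(h\nabla\nu)-P_s(\nu h)\nabla\log\nu_s=\nu_s\nabla Q_sh-P_s(\nu\nabla h).$$

Insert this in (7). By (P4), $\int_0^\infty\langle\nabla Q_sh,\nabla Q_s\varphi\rangle_sds=\int h\varphi\,\nu$. Hence

$$\int\varphi\,(I-\mathcal K)(\nu h)=\int_0^\infty\Big(\langle D_sh,Q_s\varphi\rangle_s-\frac{1_{s>1}}s\,\omega(h)\cdot\mathcal B^*\varphi\Big)ds.\tag{25}$$

With Lemma 8(3), this proves (24).

Let $H_0=\{h\in H:\omega(h)=0\}$ and $\mathfrak a(h,h')=\int_0^\infty\langle D_sh,\overline{D_sh'}\rangle_sds$. By Lemma 8, this form is bounded on $H\times H_0$ and coercive on $H_0$. Given $f\in H$ and $\omega$, the Lax–Milgram theorem gives $h$ with $\omega(h)=\omega$ and

$$z\langle\nabla h,\overline{\nabla h'}\rangle_0+\mathfrak a(h,h')=\langle\nabla f,\overline{\nabla h'}\rangle_0\qquad(h'\in H_0).\tag{26}$$

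Let $\varphi$ be real, bounded and mean-zero, with $\mathcal B^*\varphi=0$. The solution of $-\nabla\cdot(\nu\nabla h')=\nu\varphi$ lies in $H_0$ and has $D_sh'=Q_s\varphi$. By (25) and (26), $(z+I-\mathcal K)(\nu h)-\nu f$ annihilates every such $\varphi$, so it lies in $\operatorname{ran}\mathcal B$.

Thus $(\delta,b)\mapsto(z+I-\mathcal K)\delta-\mathcal Bb$ has dense range. It is Fredholm of index two, so it is onto and its kernel has dimension two. The solutions of (26) with $f=0$ therefore exhaust the kernel.

For the bound, write $h=h_1+h_0$ with $h_1=\omega\cdot(y-\bar y)$, and test (26) with $h_0$. Taking real parts gives

$$[h_0]^2\le|\mathfrak a(h_1,h_0)|\le C[h_1][h_0].$$

Finally, $[h_1]^2\le|\omega|^2\int_0^1\min(L^2,1/s)\,ds$. ∎

## D Proof of Proposition 4: stable equilibria

### D.1 Closed orbits

Define

$$\mathcal W(\zeta)=\frac{\int_\Gamma e^{\zeta\cdot y}\,dy}{\cosh(\zeta\cdot e/2)},$$

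where $dy$ is the oriented vector line element. Then $\mathcal W(0)=e$. Let $\mathcal Z(\alpha,v)$ be the value at time one of the solution of $\dot\zeta=\alpha\mathcal W(\zeta)+v$, $\zeta(0)=0$.

**Lemma 10.** For small $\gamma$ there are $0<\alpha_1<\dots<\alpha_N$ with $\mathcal Z(\alpha_n,0)=0$. At these points, $\partial_\alpha\mathcal Z=e$, and $\mathcal M_n:=\partial_v\mathcal Z$ has positive definite symmetric part.

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, keeping the dot for the Euclidean product. Green's formula gives

$$\int_\Gamma e^{\zeta\cdot y}dy=i\zeta\int_\Omega e^{\zeta\cdot y}+\int_{[a_-,a_+]}e^{\zeta\cdot y}dy.$$

With $\zeta=\gamma\xi$ and $v=\gamma v'$, the equation becomes

$$\dot\xi=v'+\alpha\big(1+i\xi+i\gamma y_\Omega\,\xi\operatorname{Im}\xi\big)+O(\gamma^2).$$

Its right side is smooth in all variables, including $\gamma$.

For $\gamma=0$, $v'=0$ and $\alpha=1$, the orbit of $0$ is a circle that meets the vertical axis again, transversally, at $2i$. This crossing persists for small $\gamma$. If $R$ is reflection in that axis, the symmetry of $\Gamma$ gives $\mathcal W(R\zeta)=-R\mathcal W(\zeta)$. Reflecting the half-orbit therefore closes it, with period $2\pi+O(\gamma)$. Let $\alpha_n$ be $n$ times this period. Then $\mathcal Z(\alpha_n,0)=0$ and $\partial_\alpha\mathcal Z=\mathcal W(0)=e$.

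Now fix $\alpha=\alpha_n$ and put $\xi_c=i(1+v'/\alpha)$. The zeroth-order solution is $\xi^0=\xi_c(1-e^{i\alpha t})$. The first correction at time one is

$$i\alpha\gamma y_\Omega\int_0^1e^{i\alpha(1-t)}\xi^0\operatorname{Im}\xi^0\,dt.$$

The coefficient of $e^{i\alpha t}$ in $\xi^0\operatorname{Im}\xi^0$ is $(|\xi_c|^2-2\xi_c^2)/(2i)$. Since $\alpha=2\pi n+O(\gamma)$,

$$\xi(1)=\xi_c\Big[1-e^{i\alpha}+\tfrac12\alpha\gamma y_\Omega(\bar\xi_c-2\xi_c)\Big]+O(\gamma^2),$$

in $C^1$ with respect to $v'$. At $v'=0$ the bracket is $O(\gamma^2)$, because $\xi(1)=0$. The derivative there is thus $v'\mapsto\frac12\gamma y_\Omega(\overline{v'}+2v')+O(\gamma^2)$. That is,

$$\mathcal M_n=\tfrac12\gamma y_\Omega\operatorname{diag}(3,1)+O(\gamma^2).$$

The claim follows from $y_\Omega>0$. ∎

### D.2 The limit $L\to\infty$

Fix such a $\gamma$. Constants may now depend on $\Gamma$, but not on $L$ or $z$.

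The field $F(y)$ is an average of $\nabla\log k(y-y')$ over $y'\in\Gamma$, which gives the conditions on $F$ in Assumption 1. The measure $\rho$ satisfies a Poincaré inequality, since the oscillation of $f$ on $\Gamma$ is at most $\int_\Gamma|\nabla f|$. By (P3) and scaling, $C_P(k)\le C/L^2$. Hence $C_P(\nu)<\infty$, and $C_P(\nu_1)\le C$ uniformly in $L$.

**Lemma 11.** Let $\operatorname{Re}z\ge0$, and let $(\nu h,b)$ be a solution from Lemma 9 with $|\omega|\le1$. There are bounded $\alpha\in\mathbb C$ and $v\in\mathbb C^2$ such that, uniformly in $z$ and $\omega$ as $L\to\infty$,

$$V_{\nu h}=\alpha\mathcal W+v+o(1)\ \text{ in }C^2_{\rm loc},\qquad\frac{|\Gamma|\,z}{\kappa(z+\ell)}\,\alpha=v\cdot e+o(1).\tag{27}$$

*Proof.* Lemma 9 gives $[h]\le C\sqrt\ell$. Put $\tilde h=h*k$ and $G=\|\nabla h\|_0$. Jensen's inequality and the Poincaré inequality for $k$ give

$$\int|\nabla\tilde h|^2d\rho\le G^2,\qquad\iint|h(y+\xi)-\tilde h(y)|^2k(\xi)\,d\xi\,\rho(dy)\le CG^2/L^2.\tag{28}$$

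**Step 1: a gradient bound.** For this step, subtract a constant from $h$ so that $\tilde h(a_-)=0$. Divide $\Gamma$ into cells of length comparable to $1/\ell$. By (28), the increment of $\tilde h$ over a cell is at most $CG/\sqrt{\kappa\ell}$.

Interpolate the values of $\tilde h$ at the nodes, using a fixed smooth profile that is constant near the ends of each cell. Extend the result smoothly across the gap and along the normals of $\partial\Omega$, and cut it off. The resulting function $\chi$ equals $\tilde h$ at $a_\pm$ and satisfies

$$\|\chi\|_{C^2}\le C\ell^{3/2}G/\sqrt\kappa=CGL/\ell,\qquad\|\chi-\tilde h\|_{L^2(\rho)}\le CG/\ell.$$

With (28), this gives $\|h-\chi\|_0\le CG/\ell$. Apply the first bound in (23) to $\bar\chi$ and the second to $\overline{h-\chi}$. We obtain $G^2\le C[h]\,GL/\ell$, so

$$G\le CL/\sqrt\ell.\tag{29}$$

**Step 2: the current along the ridge.** Let $\Xi$ be a vector field whose derivatives up to order two are bounded by $Ce^{C|y|}$. By Cauchy–Schwarz,

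$$\Big|\int\nabla h\cdot\Xi\,\nu-\int\nabla\tilde h\cdot\Xi\,d\rho\Big|\le G\Big(\iint|\Xi(y+\xi)-\Xi(y)|^2k(\xi)\,d\xi\,\rho(dy)\Big)^{1/2}.\tag{30}$$

The right side is at most $CG/L=o(1)$.

On $\Gamma$, put $J=-\kappa\nabla\tilde h$. Then $\|J\|_{L^2(\Gamma)}\le\sqrt\kappa\,G\le C\ell^2$. Its mean tangential component is

$$\alpha:=-\kappa\big(\tilde h(a_+)-\tilde h(a_-)\big)/|\Gamma|.$$

We claim that $\int_\Gamma J\cdot\Xi=\alpha\int_\Gamma\Xi\cdot dy+o(1)$, where the left side uses arclength. Subtracting a multiple of the unit tangent, we may assume $\int_\Gamma\Xi\cdot dy=0$.

Modify $\Xi$ on $\Gamma$ so that it vanishes within distance $\ell^{-6}$ of the endpoints and still has zero line integral. This costs $O(\ell^{-3})$ in $L^2(\Gamma)$, and so changes $\int_\Gamma J\cdot\Xi$ by $O(1/\ell)$.

The modified field equals $\nabla\chi$ on $\Gamma$ for some $\chi$ with $\|\chi\|_{C^2}\le\ell^C$ that vanishes within distance $\ell^{-6}$ of $a_\pm$. To construct $\chi$ in tubular coordinates, integrate the tangential component, add the normal coordinate times the normal component, and cut off.

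For the field $\nabla\chi$, the atoms contribute only exponentially small terms to the right side of (30), which is therefore at most $\ell^C\sqrt\kappa$. Also $|\chi|\le\ell^C\min(1,\operatorname{dist}(\cdot,\{a_\pm\})^2)$, so

$$\|P_s\chi\|_s^2\le\|\chi\|_{2s}^2\le\ell^C(\kappa+s^2).$$

Now (22) with $\tau=\sqrt\kappa$ gives $|\int\nabla h\cdot\nabla\chi\,\nu|\le\ell^C\kappa^{1/4}=o(1)$. This proves the claim. We conclude, uniformly over the fields $\Xi$, that

$$\int\nabla h\cdot\Xi\,\nu=w\sum_\pm\nabla\tilde h(a_\pm)\cdot\Xi(a_\pm)-\alpha\int_\Gamma\Xi\cdot dy+o(1).\tag{31}$$

**Step 3: the two modes.** Fix $a\in\{a_\pm\}$ and a coordinate $j$. Let $\varphi=-\partial_jk(\cdot-a)/\nu$. This function is bounded and has mean zero. It satisfies

$$\int h\varphi\,\nu=\partial_j\tilde h(a),\qquad b\cdot\mathcal B^*\varphi=b_j,\qquad\|Q_s\varphi\|_s^2\le w^{-1}\min(L^2,1/s).$$

Fix $\chi\in C_c^\infty$ equal to $(y-a)_j$ near $a$ and to zero near the other atom. Uniformly for $s\in\mathcal I=[\ell\kappa,\ell^{-2}]$,

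$$\|\chi\|_s^2=ws(1+o(1)),\qquad\langle Q_s\varphi,\chi\rangle_s=1+o(1).$$

Expanding the square gives $\|Q_s\varphi-\chi/(ws)\|_s^2=o(1/s)$.

Apply (31) with $\Xi=\nabla P_s\chi$. At the atoms, $P_s\chi$ and its gradient differ from those of $\chi$ by $O(e^{-c\ell^2})$. Since $|\alpha|+|\nabla\tilde h(a_\pm)|\le CL$, these errors are negligible, and

$$\langle D_sh,\chi\rangle_s=w\,\partial_j\tilde h(a)+o(1)\qquad(s\in\mathcal I).$$

The left side is at most $C\sqrt s\,\|D_sh\|_s$ in modulus. Square and integrate against $ds/s$. Since $\int_{\mathcal I}ds/s=\ell-8\log\ell$ and $[h]^2\le C\ell$, the number $\partial_j\tilde h(a)$ is bounded.

By Cauchy–Schwarz, $[0,1]\setminus\mathcal I$ contributes $O(\sqrt{\ell\log\ell})$ to the time integral in (24). The interval $\mathcal I$ contributes $\ell\,\partial_j\tilde h(a)+o(\ell)$. Thus (24) reads

$$(z+\ell)\nabla\tilde h(a_\pm)=b+o(\ell).$$

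Set $v=-b/(z+\ell)$. Since $|z+\ell|\ge\ell$, we have $\nabla\tilde h(a_\pm)=-v+o(1)$, and $v$ is bounded. Inserting this in (31) and (21) gives the first part of (27). At $\zeta=0$ it says

$$-\omega=\alpha e+v+o(1),\tag{32}$$

so $\alpha$ is bounded as well.

**Step 4: the mode weights.** Use (24) with $\varphi=(k(\cdot-a_+)-k(\cdot-a_-))/\nu$, which is bounded by $1/w$. This gives

$$z\big(\tilde h(a_+)-\tilde h(a_-)\big)=b\cdot e+O(\sqrt\ell).$$

Dividing by $-(z+\ell)$ gives the second part of (27). ∎

### D.3 Verification of (E1)–(E3)

Fix $n\le N$.

**(E1).** Take $z=0$, and let $\delta_\omega=\nu h$ be the solution from Lemma 9. It is linear in $\omega$, and real when $\omega$ is real. By (27), $v\cdot e=o(1)$. Together with (32), this shows that $\omega\mapsto Z(\delta_\omega)$ converges in $C^1$, near $\omega=-\alpha_ne$, to

$$\omega\mapsto\mathcal Z\big(-\omega_1/\gamma,\ (0,-\omega_2)\big).$$

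The limit vanishes at $-\alpha_ne$. Its derivative there is invertible: $e$ is horizontal, while the second diagonal entry of $\mathcal M_n$ is positive.

For large $L$ there is therefore a zero $\omega_n=-\alpha_ne+o(1)$. Put $\delta_*=\delta_{\omega_n}$, and let $b_*$ be the corresponding vector. The trajectory stays in a fixed ball, whereas $\lambda=\lambda_0L\to\infty$. This proves (E1). The $N$ equilibria are distinct and nonzero because the $\omega_n$ are.

**(E2).** Since $V_{\mathcal Bb}=-b$, we have $-DZ(\delta_*)\mathcal B\to\mathcal M_n$. Apply Lemma 10.

**(E3).** Suppose that (E3) fails along a sequence $L\to\infty$. By Lemma 9, we may normalize the offending solutions so that $|\omega|=1$. Pass to a subsequence along which the pairs $(\alpha,v)$ from Lemma 11 converge. In the limit,

$$\alpha e+\mathcal M_nv=0,\qquad|\alpha e+v|=1,\qquad\operatorname{Re}(\bar\alpha\,v\cdot e)\ge0.$$

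The first relation comes from $DZ(\delta_*)\delta=0$, and the second from (32). The third comes from (27), because $\operatorname{Re}\frac z{z+\ell}\ge0$.

Taking the product of the first relation with $\bar v$ gives

$$\operatorname{Re}(\bar v\cdot\mathcal M_nv)=-\operatorname{Re}(\alpha\,\bar v\cdot e)\le0.$$

By Lemma 10, $v=0$, and then $\alpha=0$. This contradicts the second relation. Hence (E3) holds for all large $L$, which proves Proposition 4 and completes the proof of Theorem 1. ∎
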